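\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,graphicx}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\ivee}{\mathbin{\rotatebox[origin=c]{-90}{$\geqslant$}}}
\newcommand{\bigivee}{\mathop{\bigvee\mkern-18mu\bigvee}}
\newcommand{\iexists}{\exists\mkern-5mu\exists}
\newcommand{\inqB}{\mathsf{InqB}}
\newcommand{\inqBQ}{\mathsf{InqBQ}}
\newcommand{\inqBT}{\mathsf{InqBT}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\AEE}{\mathsf{A2EXP}(\mathrm{poly})}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\U}{\mathcal{U}}
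\newcommand{\fB}{\mathsf{B}}
\newcommand{\fC}{\mathsf{C}}
\newcommand{\fD}{\mathsf{D}}
\newcommand{\fS}{\mathsf{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Los}{\L o\'s}

\title{Model Checking for inquisitive first-order logic:\\ a dichotomy on finite states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This paper classifies the first-order theories over which \emph{inquisitive first-order logic} $\inqBQ$ has an easy model checking problem.
We evaluate a fixed formula on finite information states, and we allow it to contain constants whose values vary from world to world.
We prove that only two things can happen.
Either every formula is checked by circuits of constant depth and polynomial size, or every problem in the polynomial hierarchy $\PH$ reduces, non-uniformly and at infinitely many input lengths, to checking some formula.
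The second case occurs exactly when the theory has Keisler's \emph{finite cover property}.

The logic $\inqBQ$ adds questions to predicate logic by means of a disjunction $\ivee$ and a quantifier $\iexists$.
Its formulas are \emph{supported} by information states, that is, by sets of structures with a common domain.
An important special case arises when all these structures expand one model of a theory $T$ and differ only in the values of some constants.
A finite state is then a \emph{team}, or a database table with entries in a model of $T$, and we obtain the inquisitive team logic $\inqBT$ \cite{Ciardelli}.

Grilletti and Ciardelli \cite{GC} showed that model checking is $\PSPACE$-complete for inquisitive propositional logic $\inqB$ and its modal extension, and asked whether their proof adapts to $\inqBQ$.
Since then, $\inqBT$ has been shown to express a $\mathsf{coNP}$-complete problem \cite{KC}, and both first-order systems have been shown to be neither compact nor axiomatizable \cite{CK}.
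Stronger logics with the same implication encode all of second-order logic \cite{Yang,EK}.
These arguments all use states that exhaust the domain, or a definable part of it.
The known positive results, such as those of \cite{CG}, restrict the syntax.
We keep the whole language and ask which background theories make it behave well.

Our main result is Theorem \ref{thm:dichotomy}.
On finite states over a theory $T$, each of the following is equivalent to the absence of the finite cover property:
\begin{itemize}
\item model checking is in non-uniform $\AC$ for every sentence;
\item every formula is \emph{coherent}, i.e., determined by substates of bounded size;
\item the quantifier $\iexists$ can be eliminated;
\item \Los's theorem holds for ultraproducts of finite states;
\item entailment is compact.
\end{itemize}
Apart from compactness, the theorem holds for arbitrary classes of information models, where predicates may also vary between worlds.
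We further determine when validity on finite states is decidable (Theorem \ref{thm:decidable}).
For instance, it is decidable over the complex field, and not even recursively enumerable over $(\mathbb{Q},<)$.
Over an infinite set with equality alone, it has exactly the complexity of Presburger arithmetic (Theorem \ref{thm:presburger}).

The link with model theory comes from the reduction in \cite{GC}.
That reduction simulates Boolean negation with a formula that fails at a given state and holds at all its proper substates.
The finite cover property provides large families of definable sets that have empty intersection, while all their proper subfamilies intersect.
We show that any such family can take over the role of that formula, and that without such families no formula can play this role on large states.

The closest result outside inquisitive logic concerns first-order queries to finite databases embedded in a structure.
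Flum and Ziegler \cite{FZ} proved that, in the absence of the finite cover property, such queries reduce to ones that access the database only through quantifiers over its entries.
There the condition is not necessary: the same collapse holds over $(\mathbb{Q},<)$ and the real field (see \cite{BH}).
For inquisitive logic both structures are on the hard side.

Section \ref{sec:prelim} collects the background.
Section \ref{sec:algorithm} formalizes the model checking problem and treats the easy case.
Section \ref{sec:hard} treats the hard case and proves the dichotomy.
Section \ref{sec:equality} analyses infinite sets, and Section \ref{sec:conclusions} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

Our general references are \cite{Ciardelli} for inquisitive logic, \cite{Shelah} for model theory and \cite{Libkin} for finite model theory.

\subsection{Inquisitive first-order logic}

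\begin{definition}[Syntax of $\inqBQ$]
With $\alpha$ ranging over the atomic formulas of a signature $\Sigma$, including equalities, formulas are generated by
\[
\phi ::= \alpha \mid \bot \mid \phi\land\phi \mid \phi\ivee\phi \mid \phi\to\phi \mid \forall x\phi \mid \iexists x\phi .
\]
A formula is \emph{classical} if it contains neither $\ivee$ nor $\iexists$.
\end{definition}

\noindent
We write $\neg\phi$ for $\phi\to\bot$ and $?\phi$ for $\phi\ivee\neg\phi$.
The classical $\vee$ and $\exists$ are defined from $\neg,\land,\forall$.

\begin{definition}[Information models and support]\label{def:support}
An \emph{information model} $\M$ consists of a non-empty set $W$ of \emph{worlds}, a non-empty \emph{domain} $D$, and a $\Sigma$-structure $\M_w$ on $D$ for each $w\in W$.
Equality is interpreted as identity.
A \emph{state} is a set $s\subseteq W$.
For formulas with parameters from $D$, support is defined by:
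\[
\begin{array}{lll}
s\vDash\alpha &\iff& \alpha \text{ is true in } \M_w \text{ for all } w\in s\\
s\vDash\bot &\iff& s=\emptyset\\
s\vDash\phi\land\psi &\iff& s\vDash\phi \text{ and } s\vDash\psi\\
s\vDash\phi\ivee\psi &\iff& s\vDash\phi \text{ or } s\vDash\psi\\
s\vDash\phi\to\psi &\iff& \text{every } t\subseteq s \text{ with } t\vDash\phi \text{ has } t\vDash\psi\\
s\vDash\forall x\phi(x) &\iff& s\vDash\phi(d) \text{ for all } d\in D\\
s\vDash\iexists x\phi(x) &\iff& s\vDash\phi(d) \text{ for some } d\in D .
\end{array}
\]
\end{definition}

\noindent
We write $c_w$ for the value of a constant $c$ at $w$.
For classical $\alpha$, we write $s[\alpha]$ for the set of worlds of $s$ where $\alpha$ is true.
The following standard facts are proved by induction on formulas, and we often use them silently.

\begin{proposition}
Let $\phi$ be any formula and $\alpha$ a classical one.
\begin{description}
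\item[(Persistency)] $\emptyset\vDash\phi$, and if $s\vDash\phi$ and $t\subseteq s$ then $t\vDash\phi$.
\item[(Locality)] Whether $s\vDash\phi$ depends only on the set of reducts of the structures $\M_w$, $w\in s$, to the symbols of $\phi$.
\item[(Restriction)] $s\vDash\alpha$ iff $s[\alpha]=s$, and $s\vDash\alpha\to\phi$ iff $s[\alpha]\vDash\phi$.
\end{description}
\end{proposition}

An information model can be read as a two-sorted structure in which each symbol has an extra argument for the world.
So we can form ultraproducts $\prod_i\M_i/\U$ of models and $\prod_i s_i/\U$ of states.
Support in an ultraproduct is given by Definition \ref{def:support}, so implication ranges over \emph{all} substates.

\subsection{Labelled models}

Fix a countably infinite set of constants outside $\Sigma$, called \emph{labels}.
From now on inquisitive formulas may contain labels.

\begin{definition}[Labelled models]
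Let $\K$ be a class of information models for $\Sigma$.
The class $\K^+$ consists of the models obtained by taking finitely many worlds from one member of $\K$, possibly with repetitions, and interpreting the labels arbitrarily at each of them.
The domain is unchanged and may be infinite.
\end{definition}

\noindent
Validity, entailment and equivalence \emph{over $\K$} refer to all states and assignments in members of $\K^+$.
We identify a first-order theory $T$ with the class of one-world models whose world satisfies $T$.
Reading labels as team variables, the logic over $T$ is $\inqBT$ on finite teams in models of $T$.

A \emph{flag} is an equality between two labels used for nothing else.
If $|D|\geq2$, its truth value can be chosen freely at each world.

\subsection{The finite cover property}

A \emph{$k$-fold formula}, for $k\geq1$, is a classical formula $\theta(\bar x;\bar y)$ over $k$ disjoint copies of the signature, with $\bar x$ non-empty.
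A \emph{parameter} for it in $\M$ is a tuple $p=(w_1,\dots,w_k,\bar e)$ of worlds and individuals.
We let $\theta[p]$ be the set of all $\bar d$ such that $\theta(\bar d;\bar e)$ is true when the $j$-th copy is interpreted as in $\M_{w_j}$.

\begin{definition}[Finite cover property]
An \emph{obstruction of size $n$} for $\theta$ in $\M$ is a list of parameters $p_1,\dots,p_n$ such that the sets $\theta[p_i]$ have no common element, but any $n-1$ of them do.
A number $h\geq1$ is a \emph{bound} for $\theta$ over $\K$ if all obstructions for $\theta$ in members of $\K$ have size at most $h$.
The class $\K$ has the \emph{finite cover property} (fcp) if some $\theta$ has no bound.
\end{definition}

\noindent
If $\K$ lacks the fcp then so does $\K^+$, since the copies of labels in $\theta$ can be replaced by further variables $\bar y$.

Over a theory all copies of $\Sigma$ have the same interpretation.
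For complete theories we therefore recover the notion of Keisler \cite{Keisler}; see also \cite[\S II.4]{Shelah}.
Uncountably categorical theories in a countable language lack the fcp.
Examples are the theories of infinite sets and of algebraically closed fields of a given characteristic.

We say that $\theta$ has the \emph{order property} over $\K$ if, for each $n$, some member of $\K$ contains $\bar d_0,\dots,\bar d_n$ and $p_0,\dots,p_n$ such that $\bar d_i\in\theta[p_j]$ iff $i<j$.
In this case $\K$ is \emph{unstable}.
The following observation is due to Shelah \cite[\S II.4]{Shelah}.

\begin{lemma}\label{lem:order}
If $\K$ is unstable, some formula has obstructions of every size $n\geq1$.
\end{lemma}
\begin{proof}
The sets $(\theta[p_n]\setminus\theta[p_0])\setminus(\theta[p_{j+1}]\setminus\theta[p_j])$, for $j<n$, are instances of one formula, which does not depend on $n$.
They have no common element, and for $i<n$ the tuple $\bar d_i$ lies in all but the $i$-th.
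\end{proof}

We also need \emph{definability of types} \cite[Th.~II.2.2]{Shelah}.
It states that if a formula $\theta(x;\bar y)$ lacks the order property in a structure $\mathfrak B$, and $d$ lies in an elementary extension of $\mathfrak B$, then the set of tuples $\bar e$ from $\mathfrak B$ satisfying $\theta(d;\bar e)$ is definable in $\mathfrak B$ with parameters.

\section{Encoding and model checking algorithm}\label{sec:algorithm}

As in \cite{GC}, we encode a state by one bit per world.
A sentence $\phi$ and a model $\M\in\K^+$ then determine the Boolean function
\[
\mathrm{MC}_{\phi,\M}:\{0,1\}^W\to\{0,1\},\qquad \mathrm{MC}_{\phi,\M}(s)=1\iff s\vDash\phi .
\]
We measure the circuit complexity of these functions.
This measure is non-uniform, and it needs no representation of the domain.

\begin{definition}
Model checking over $\K$ is \emph{in $\AC$} if, for each sentence $\phi$, the functions $\mathrm{MC}_{\phi,\M}$ with $\M\in\K^+$ have unbounded fan-in circuits of bounded depth and of size polynomial in $|W|$.

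It is \emph{$\PH$-hard at infinitely many lengths} (resp., \emph{at all lengths}) if for each $L\in\PH$ there are a sentence $\phi$ and a polynomial $P$ with the following property.
For infinitely many (resp., all) $m\geq1$ there are a model in $\K^+$ with at most $P(m)$ worlds and a map $z\mapsto s_z$ from $\{0,1\}^m$ to its states, such that $z\in L$ iff $s_z\vDash\phi$.
The map must be a \emph{projection}: each bit of $s_z$ is a constant, a bit of $z$ or a negated bit of $z$.
\end{definition}

The algorithm rests on the notion of coherence \cite{Jarmo,CG}.

\begin{definition}
A formula $\phi$ is \emph{$k$-coherent} in $\M$ if, whenever $s\nvDash\phi(\bar e)$, there is $t\subseteq s$ with $|t|\leq k$ and $t\nvDash\phi(\bar e)$.
\end{definition}

\noindent
On states of bounded size support is first-order, as observed in \cite{CG}.

\begin{lemma}\label{lem:unfold}
From $\phi$ and $k\geq1$ one can compute a $k$-fold formula $\phi^{[k]}$, of at most the same quantifier depth, which is true of $w_1,\dots,w_k,\bar e$ iff $\{w_1,\dots,w_k\}\vDash\phi(\bar e)$.
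\end{lemma}
\begin{proof}
For $J\subseteq\{1,\dots,k\}$ we define $\phi^J$ to express support at $\{w_j: j\in J\}$.
For an atom or $\bot$, take the conjunction of its copies with index in $J$.
Put $(\phi\to\psi)^J:=\bigwedge_{I\subseteq J}(\phi^I\to\psi^I)$, and translate $\land,\ivee,\forall,\iexists$ by $\land,\vee,\forall,\exists$.
\end{proof}

\noindent
Hence, if $\phi$ is $k$-coherent in $\M$,
\begin{equation}\label{eq:universal}
s\vDash\phi(\bar e)\iff \phi^{[k]}\text{ is true of }\bar w,\bar e\text{ for all }\bar w\in s^k .
\end{equation}
The algorithm runs through these $|s|^k$ tuples and evaluates one fixed classical formula on each.
We show that, without the fcp, it applies to every formula.
To obtain \Los's theorem we include ultraproducts, using an argument familiar from the study of saturated ultrapowers \cite[Ch.~VI]{Shelah}.

\begin{lemma}\label{lem:helly}
Suppose that $\K$ lacks the fcp, and let $h$ be a bound over $\K^+$ for a $k$-fold formula $\theta(x;\bar y)$.
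Let $\M$ be a member of $\K^+$ or an ultraproduct of members of $\K^+$.
Let $R\subseteq W^k$ and let $\bar e$ be a tuple of individuals.
If any $h$ or fewer of the sets $\theta[\bar w,\bar e]$, $\bar w\in R$, have a common element, then they all do.
\end{lemma}
\begin{proof}
If $\M\in\K^+$ then $R$ is finite, and a minimal subfamily without a common element would be an obstruction of size greater than $h$.

Now let $\M=\prod_i\M_i/\U$ and $\bar e=(\bar e_i)_i/\U$.
Having no obstruction of a given size is a two-sorted first-order property, so $h$ is also a bound in $\M$.
Thus every finite subfamily has a common element.
By compactness, some $d$ in an elementary extension of $\M$ satisfies $\theta(d;\bar w,\bar e)$ for all $\bar w\in R$.

By Lemma \ref{lem:order}, $\theta$ lacks the order property over $\K^+$, and this transfers to $\M$ in the same way.
By definability of types, the set
\[
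Q:=\{\bar w\in W^k:\theta(d;\bar w,\bar e)\}\supseteq R
\]
is definable in $\M$ with parameters.
Hence $Q=\prod_i Q_i/\U$ for some $Q_i\subseteq W_i^k$.
By elementarity, any $h$ of the sets $\theta[\bar w,\bar e]$, $\bar w\in Q$, have a common element in $\M$.
This is a first-order statement, so it holds of $Q_i$ and $\bar e_i$ for $\U$-almost all $i$.
For these $i$, the first case gives an element $d_i$ common to all $\theta[\bar w,\bar e_i]$, $\bar w\in Q_i$.
Then $(d_i)_i/\U$ is the required element.
\end{proof}

\begin{theorem}\label{thm:coherence}
Suppose that $\K$ lacks the fcp.
For every $\phi$ there is $k\geq1$ such that $\phi$ is $k$-coherent in all members of $\K^+$ and in all their ultraproducts.
The number $k$ is computable from $\phi$, given bounds for the formulas $\theta(x;\bar y)$.
\end{theorem}
\begin{proof}
We define $k(\phi)$ by induction.
All cases except $\iexists$ are as in \cite{CG} and work in any model.
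\begin{itemize}
\item Atoms and $\bot$ are $1$-coherent.
For $\phi\land\psi$ take $\max(k(\phi),k(\psi))$, and for $\forall x\phi$ take $k(\phi)$.

\item For $\phi\ivee\psi$ take $k(\phi)+k(\psi)$.
The union of a state refuting $\phi$ and a state refuting $\psi$ refutes both.

\item For $\phi\to\psi$ take $k(\psi)$.
A state supporting $\phi$ but not $\psi$ has a substate of at most this size with the same property.

\item For $\iexists x\psi(x,\bar y)$, let $k=k(\psi)$ and let $h$ be a bound for $\theta:=\psi^{[k]}(x;\bar y)$.
Suppose that $s\nvDash\iexists x\psi(x,\bar e)$.
By \eqref{eq:universal}, the sets $\theta[\bar w,\bar e]$, $\bar w\in s^k$, have no common element.
By Lemma \ref{lem:helly}, at most $h$ of the tuples $\bar w$ already witness this.
Their entries form a state $t\subseteq s$ with $t\nvDash\psi(d,\bar e)$ for every $d$.
So we take $hk$.\qedhere
\end{itemize}
\end{proof}

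\noindent
The first three cases show that an $\iexists$-free formula of length $n$ is $n$-coherent in every model.
Conversely, coherence allows us to eliminate $\iexists$.

\begin{lemma}\label{lem:eliminate}
Fix a finite set of symbols, and let $\#s$ be the number of distinct reducts to these symbols of the worlds in $s$.
There are $\iexists$-free sentences $\fB_j$, computable from $j$ and the symbols, such that $s\vDash\fB_j$ iff $\#s\leq j$.
If $\iexists x\psi$ uses only these symbols and is $k$-coherent in $\M$, then it is equivalent in $\M$ to
\[
\bigwedge_{j<k}\big(\forall x(\psi\to\fB_j)\to\fB_j\big).
\]
\end{lemma}
\begin{proof}
Put $\fB_0:=\bot$ and $\fB_{j+1}:=\bigwedge_\alpha\forall\bar z\,(\alpha\ivee(\alpha\to\fB_j))$.
Here $\alpha(\bar z)$ ranges, up to renaming, over the disjunctions of $j+1$ possibly negated atoms of the form $R(\bar x)$ or $F(\bar x)=y$, with all variables distinct.

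If $\#s\leq j+1$ and $s\nvDash\alpha(\bar d)$, then $\#s[\alpha(\bar d)]\leq j$. So in this case $s\vDash\fB_{j+1}$.
If instead $w_0,\dots,w_{j+1}\in s$ have distinct reducts, choose for each $i\geq1$ a literal with parameters that is true at $w_i$ and false at $w_0$.
Their disjunction shows that $s\nvDash\fB_{j+1}$.

If $s\vDash\psi(d)$ for some $d$, then $s$ supports the displayed formula by persistency.
Otherwise take $t\subseteq s$ with $1\leq|t|\leq k$ and $t\nvDash\iexists x\psi$, and let $j=\#t-1$.
By locality, any $t'\subseteq t$ supporting some $\psi(d)$ has $\#t'\leq j$.
So $t$ supports $\forall x(\psi\to\fB_j)$ but not $\fB_j$.
\end{proof}

\section{Complexity of Model Checking under the fcp}\label{sec:hard}

We proceed in four steps.
We first turn obstructions into states on which Boolean negation is definable.
We then assemble copies of such a state into a switching model, introduce formulas that operate the switches, and translate monadic second-order logic (MSO).
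The last subsection derives the dichotomy.

\subsection{Critical states}

\begin{definition}
A state $s$ is \emph{critical} for a sentence $\rho$ if $s\nvDash\rho$ and every proper substate of $s$ supports $\rho$.
\end{definition}

\noindent
A critical state is non-empty, and by locality any two of its worlds differ on some symbol of $\rho$.
The clause for implication immediately gives the principle underlying \cite{GC}:
\begin{equation}\label{eq:negation}
\text{if $s$ is critical for $\rho$, then}\qquad s\vDash\chi\to\rho\iff s\nvDash\chi .
\end{equation}

\begin{lemma}\label{lem:critical}
From a $k$-fold formula $\theta(\bar x;\bar y)$ over $\Sigma$, with $|\bar x|=r$, one can compute a sentence $\rho_\theta$ with the following property.
If $\theta$ has an obstruction of size $n\geq2$ in a member of $\K$, then some member of $\K^+$ with $|D|^r\geq n$ has a state $s$ critical for $\rho_\theta$ with $n\leq|s|\leq kn$.
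\end{lemma}
\begin{proof}
Write $\theta$ in negation normal form with unnested atoms, so that each literal contains at most one non-logical symbol.
Take flags $f_1,\dots,f_k$.
Obtain $\theta^\circ$ by replacing $\vee,\exists$ with $\ivee,\iexists$, and replacing the $j$-th copy of each literal $\lambda$ with $f_j\to\lambda$.
Literals comparing two variables are left alone.

Call $\{v_1,\dots,v_k\}$ a \emph{group for $\bar w$} if $v_j$ is a copy of $w_j$ and is the only world of the group where $f_j$ is true.
By induction on $\theta$, a group for $\bar w$ supports $\theta^\circ(\bar d,\bar e)$ iff $\bar d\in\theta[\bar w,\bar e]$.
With fresh tuples of labels $\bar c,\bar c'$, put
\[
\rho_\theta:=\iexists\bar x\,\forall\bar u\,\forall\bar y\,\big(\bar c=\bar u\land\bar c'=\bar y\ \to\ \theta^\circ(\bar x,\bar y)\big).
\]

Let $p_i=(\bar w_i,\bar e_i)$, $1\leq i\leq n$, be the obstruction, and choose $\bar d_i\in\bigcap_{j\neq i}\theta[p_j]$.
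Since $\bar d_i\notin\theta[p_i]$, these tuples are distinct.
So $|D|^r\geq n$, and in particular $|D|\geq2$.
Form a labelled model from disjoint groups $t_i$ for $\bar w_i$, with $\bar c=\bar d_i$ and $\bar c'=\bar e_i$ throughout $t_i$.

Each instance of the antecedent in $\rho_\theta$ selects one group or nothing.
Hence $\bigcup_{i\in J}t_i\vDash\rho_\theta$ iff $\bigcap_{i\in J}\theta[p_i]\neq\emptyset$.
So the set of all $kn$ worlds refutes $\rho_\theta$, while every state disjoint from some group supports it.
Let $s$ be a minimal state refuting $\rho_\theta$.
\end{proof}

\subsection{Switching models}

Fix a sentence $\rho$ and a finite vocabulary of binary relation symbols $E$.
Take labels $a,b$ and flags $f_E$ that do not occur in $\rho$.
Let $s$ be critical for $\rho$, in a model with $|D|\geq2$.
Until Lemma \ref{lem:translation}, $s$ may be infinite.

The state $s$ \emph{codes} the structure $\A(s)$ with universe and relations
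\[
A:=\{a_w:w\in s\},\qquad E:=\{(a_w,b_w):w\in s[f_E]\}\cap A^2 .
\]

\begin{lemma}\label{lem:code}
Let $\A$ be a finite structure with $|A|\leq|D|$ and $|A|^2\leq|s|$.
After reinterpreting $a$, $b$ and the flags $f_E$, the state $s$ is still critical for $\rho$ and codes a copy of $\A$.
\end{lemma}
\begin{proof}
Assume $A\subseteq D$.
Let $w\mapsto(a_w,b_w)$ map $s$ onto $A^2$, and make $f_E$ true at $w$ iff $(a_w,b_w)\in E$.
Criticality is preserved by locality.
\end{proof}

In the switching models of \cite{EL,GC}, a switch is a pair of worlds and stores a bit.
Here a switch is a pair of copies of $s$ and stores a subset of $A$.
Given $l\geq1$, take $2l$ further flags.
Let $\fC_0^+,\fC_0^-,\dots,\fC_{l-1}^+,\fC_{l-1}^-$ be the classical sentences saying, for each of these flags, that it is the only true one.
They are pairwise incompatible.

\begin{definition}[Switching model]
A \emph{switching model over $s$} has domain $D$ and worlds $w_j^+,w_j^-$ for $w\in s$ and $j<l$.
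The world $w_j^\pm$ makes $\fC_j^\pm$ true, and agrees with $w$ on $\Sigma$ and on the labels in $\rho$, $a$, $b$ and the $f_E$.

For $k\leq l$ and a sequence $\sigma=(U_0,\dots,U_{k-1})$ of subsets of $A$, the \emph{$k$-switching} $s_\sigma$ consists of the following worlds, for each $w\in s$:
\begin{itemize}
\item for $j<k$, the world $w_j^+$ if $a_w\in U_j$, and the world $w_j^-$ otherwise;
\item for $k\leq j<l$, both $w_j^+$ and $w_j^-$.
\end{itemize}
\end{definition}

\noindent
The only $0$-switching is the set of all worlds.
If $s$ lies in a member of $\K^+$, then the switching model also belongs to $\K^+$.

\subsection{Formulas for the switches}

Write $\fC_j$ for $\fC_j^+\vee\fC_j^-$.
The following sentences generalize the formulas $D_k$ and $S_k$ of \cite{GC}:
\begin{align*}
\fD_k&:=\forall x\,\big(\fC_k\land a=x\ \to\ ?\fC_k^+\big) &&(k<l)\\
\fS_k&:=\bigivee_{j<k}(\fC_j\to\rho)\ \ivee\ \bigivee_{k\leq j<l}\big((\fC_j^+\to\rho)\ivee(\fC_j^-\to\rho)\big) &&(k\leq l).
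\end{align*}

\begin{lemma}\label{lem:switch}
Let $s_\sigma$ be a $k$-switching.
\begin{enumerate}
\item $s_\sigma$ is critical for $\fS_k$.
\item If $k<l$ and $t\subseteq s_\sigma$, then $t\vDash\fD_k$ iff $t\subseteq s_{(\sigma,U)}$ for some $U\subseteq A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The antecedents displayed in $\fS_k$ partition $s_\sigma$ into parts, each containing exactly one copy of every world of $s$.
By locality each part is critical for $\rho$.
So a substate of $s_\sigma$ supports a disjunct iff it omits a world of the corresponding part.

(2) We have $t\vDash\fD_k$ iff $t$ contains no two worlds $w_k^+,v_k^-$ with $a_w=a_v$.
This holds if $t\subseteq s_{(\sigma,U)}$.
Conversely, if it holds, take $U=\{a_w:w_k^+\in t\}$.
\end{proof}

\subsection{The translation}

We write MSO formulas with $\neg$, $\land$ and universal quantifiers, using set variables $X_0,\dots,X_{l-1}$.
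A formula has \emph{level $k$} if its free set variables are among $X_0,\dots,X_{k-1}$, and a set quantifier in the scope of exactly $i$ others binds $X_{k+i}$.
This can always be arranged by renaming, for large enough $l$.
For formulas of level $k$ we define:
\[
\begin{array}{lcl}
\tr_k(x=y)&:=&x=y\\
\tr_k(Exy)&:=&\neg(f_E\land a=x\land b=y)\to\fS_k\\
\tr_k(X_jx)&:=&\neg(\fC_j^-\land a=x)\\
\tr_k(\neg\zeta)&:=&\tr_k(\zeta)\to\fS_k\\
\tr_k(\zeta\land\xi)&:=&\tr_k(\zeta)\land\tr_k(\xi)\\
\tr_k(\forall x\,\zeta)&:=&\forall x\,(a\neq x\ivee\tr_k(\zeta))\\
\tr_k(\forall X_k\,\zeta)&:=&\fD_k\to\tr_{k+1}(\zeta).
\end{array}
\]
No subformula is duplicated, so the translation is computable in time polynomial in $|\zeta|$, $|\rho|$ and $l$.
For first-order $\zeta$, we let $\tr_\rho(\zeta)$ be defined by the same clauses with $\rho$ in place of $\fS_k$.

\begin{lemma}\label{lem:translation}
Let $\zeta$ have level $k$, let $s_\sigma$ be a $k$-switching and let $\bar d$ be a tuple from $A$. Then
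\[
\A(s)\vDash\zeta(\sigma,\bar d)\iff s_\sigma\vDash\tr_k(\zeta)(\bar d).
\]
For first-order $\zeta$, this is also equivalent to $s\vDash\tr_\rho(\zeta)(\bar d)$.
\end{lemma}
\begin{proof}
We use induction on $\zeta$. Note that $s_\sigma$ contains a copy of every world of $s$.
\begin{itemize}
\item \textbf{Equality and conjunction.} These cases are immediate, since $s_\sigma\neq\emptyset$.

\item \textbf{Negation.} Apply \eqref{eq:negation} and Lemma \ref{lem:switch}(1).

\item \textbf{Relations.} For the same reason, $s_\sigma$ supports the translation of $Edd'$ iff some world of $s_\sigma$ makes $f_E\land a=d\land b=d'$ true.
This holds iff $(d,d')\in E$.

\item \textbf{Set variables.} For $d\in A$ and $j<k$, the state $s_\sigma$ contains a world $w_j^-$ with $a_w=d$ iff $d\notin U_j$.

\item \textbf{Individual quantifiers.} We have $s_\sigma\vDash a\neq d$ iff $d\notin A$.
So the translated quantifier ranges in effect over $A$.

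\item \textbf{Set quantifiers.} By Lemma \ref{lem:switch}(2) and persistency, $s_\sigma\vDash\fD_k\to\tr_{k+1}(\zeta)$ iff $s_{(\sigma,U)}\vDash\tr_{k+1}(\zeta)$ for all $U\subseteq A$.
Now apply the induction hypothesis.
\end{itemize}
The same argument, with \eqref{eq:negation} applied to $s$ and $\rho$, proves the last claim.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:hard}
If $\K$ has the fcp, model checking over $\K$ is $\PH$-hard at infinitely many lengths.
If $\K$ is unstable, it is $\PH$-hard at all lengths.
\end{theorem}
\begin{proof}
Let $L\in\PH$.
By the theorem of Fagin and Stockmeyer (see \cite[Ch.~9]{Libkin}), $L$ is defined on words by a second-order sentence.
We may assume that all its relation variables have the same arity $q\geq1$.
Let $\A_m$ have universe $\{1,\dots,m\}^q$ and relations $E_{ij}=\{(u,v):u_i\leq v_j\}$ for $i,j\leq q$.
For $z\in\{0,1\}^m$ put $U_z=\{u:z_{u_1}=1\}$.

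Represent a position by any tuple having it as first coordinate, and a $q$-ary relation by a subset of $\A_m$.
The relations $E_{ij}$ express order and equality between coordinates.
So the sentence becomes an MSO formula $\zeta(X_0)$ of level $1$, independent of $m$, such that $z\in L$ iff $\A_m\vDash\zeta(U_z)$.

Let $\theta$ be a $k$-fold formula with no bound, let $r=|\bar x|$, and put $\rho:=\rho_\theta$ and $\phi:=\tr_1(\zeta)$.
Let $g=q\max(r,2)$.
Given an obstruction of size $n\geq2$, put $m=\lfloor n^{1/g}\rfloor$.
Lemma \ref{lem:critical} gives a critical state $s$ with $m^q\leq|D|$ and $m^{2q}\leq|s|\leq kn$.
By Lemma \ref{lem:code} we may assume that $s$ codes $\A_m$.

A switching model over $s$ has at most $2lk(m+1)^g$ worlds.
By Lemma \ref{lem:translation}, $z\in L$ iff the $1$-switching $s_{(U_z)}$ supports $\phi$, and the map $z\mapsto s_{(U_z)}$ is a projection.
Infinitely many values of $m$ arise in this way.
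If $\K$ is unstable, choose $\theta$ by Lemma \ref{lem:order}; then every $m\geq1$ arises.
\end{proof}

\noindent
Appendix \ref{app:sparse} shows that the fcp alone does not give hardness at all lengths.
When the critical states are explicit, the reduction is an ordinary one.

\begin{corollary}\label{cor:finite}
On finite models given by tables, model checking for $\inqBQ$ is $\PSPACE$-complete, and it lies in $\PH$ for each fixed sentence.
Every level of $\PH$ reduces in polynomial time to the problem for some fixed sentence.
This hardness result also holds for finite teams over $(\mathbb{Q},<)$.
\end{corollary}
\begin{proof}
Extend the alternating algorithm of \cite{GC} by choosing individuals for the quantifiers.
It runs in polynomial time with $O(|\phi|)$ alternations.
$\PSPACE$-hardness is inherited from $\inqB$ \cite{GC}.

For the remaining claims, use the proof of Theorem \ref{thm:hard} with the following critical states of any size $n\geq2$.
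On finite models, take $\rho=\iexists x\,(x\neq c)$, with $w\mapsto c_w$ a bijection onto a domain of size $n$.
Over $\mathbb{Q}$, take $\rho=\iexists x\,(c_0\leq x<c_1\land\neg(c_2\leq x<c_3))$, with label values $(0,n,j,j+1)$ for $j<n$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For every class $\K$ of information models, the following are equivalent.
\begin{enumerate}
\item $\K$ lacks the fcp.
\item Each formula is, for some $k$, $k$-coherent in all members of $\K^+$.
\item Each formula is equivalent over $\K$ to an $\iexists$-free formula.
\item Model checking over $\K$ is in $\AC$.
\item \Los's theorem holds: for all $\M_i\in\K^+$, states $s_i$, tuples $\bar e_i$, formulas $\phi$ and ultrafilters $\U$,
\[
\textstyle\prod_i s_i/\U\vDash\phi\big((\bar e_i)_i/\U\big)\iff\{i:s_i\vDash\phi(\bar e_i)\}\in\U .
\]
\end{enumerate}
If $\K$ is given by a first-order theory $T$, they are also equivalent to:
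\begin{enumerate}
\item[6.] Whenever $\Phi$ entails $\psi$ over $T$, so does a finite subset of $\Phi$.
\end{enumerate}
If the conditions fail, model checking over $\K$ is $\PH$-hard at infinitely many lengths.
\end{theorem}
\begin{proof}
Assume (1).
Theorem \ref{thm:coherence} gives (2), and (3) follows by applying Lemma \ref{lem:eliminate} from the innermost $\iexists$ outwards.
By Theorem \ref{thm:coherence}, the first-order condition \eqref{eq:universal} describes support both in the $\M_i$ and in their ultraproduct.
So the classical \Los{} theorem gives (5).

For (6), let $\psi$ be $k$-coherent over $T$.
By persistency, any counterexample to an entailment with conclusion $\psi$ can be shrunk to at most $k$ worlds.
Identifying the $k$ copies of $\Sigma$, but not those of the labels, we obtain
\begin{equation}\label{eq:entailment}
\Phi\text{ entails }\psi\text{ over }T\iff T\cup\{\phi^{[k]}:\phi\in\Phi\}\text{ classically entails }\psi^{[k]} .
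\end{equation}
Classical compactness now gives (6).

Independently of (1), condition (3) implies (2) by the remark after Theorem \ref{thm:coherence}.
Also (2) implies (4): the function $\mathrm{MC}_{\phi,\M}$ is the conjunction of the clauses ``$t\nsubseteq s$'', for the states $t$ with $|t|\leq k$ and $t\nvDash\phi$.

Now assume that some $\theta$ has no bound, and let $\rho=\rho_\theta$.
Hardness is Theorem \ref{thm:hard}, and it remains to refute (4), (5) and (6).
By Lemmas \ref{lem:critical} and \ref{lem:code}, every finite structure is coded, up to isomorphism, by a state critical for $\rho$ in a member of $\K^+$.

\emph{Failure of (4).}
Apply Theorem \ref{thm:hard} to parity.
Under (4), parity would have circuits of bounded depth and polynomial size at infinitely many lengths.
This contradicts the lower bound of \cite{Hastad}, which holds at all large lengths.

\emph{Failure of (5).}
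Assume (5).
Let $s_n$ be a critical state coding the linear order with $n$ elements, let $\U$ be non-principal, and let $s=\prod_n s_n/\U$.
By (5) we have $s\nvDash\rho$.
For each $w\in s$, the state $s\setminus\{w\}$ is an ultraproduct of proper substates of the $s_n$, so it supports $\rho$.
Hence $s$ is critical for $\rho$, and it codes the ultraproduct of the finite orders.

Let $\zeta$ say that every non-empty set has a greatest element.
It is true in every $\A(s_n)$.
It is false in $\A(s)$, as witnessed by the set of elements with finitely many predecessors.
An ultraproduct of switching models over the $s_n$, with $l=1$, is a switching model over $s$.
By Lemma \ref{lem:translation}, $\tr_0(\zeta)$ is supported by the $0$-switching of every factor but not by that of the ultraproduct.
This contradicts (5).

\emph{Failure of (6).}
For any set $Z$ of first-order sentences about a binary relation,
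\begin{equation}\label{eq:finite}
\{\tr_\rho(\zeta):\zeta\in Z\}\text{ entails }\rho\text{ over }\K\iff Z\text{ has no finite model.}
\end{equation}
Indeed, a counterexample to the entailment is finite, so it contains a state critical for $\rho$ that still supports the premises.
By Lemma \ref{lem:translation}, this state codes a finite model of $Z$.
Conversely, a critical state coding a model of $Z$ is a counterexample.
Now take $Z$ to consist of the sentences ``there are at least $n$ elements''.
\end{proof}

\begin{theorem}\label{thm:decidable}
Let $T$ be a theory in a finite signature.
If $T$ has the fcp, validity over $T$ is not recursively enumerable.
Validity over $T$ is decidable iff $T$ is decidable, $T$ lacks the fcp, and a bound for $\theta(x;\bar y)$ can be computed from $\theta$.
\end{theorem}
\begin{proof}
By Trakhtenbrot's theorem \cite[Ch.~9]{Libkin}, the sentences about a binary relation that have no finite model are not recursively enumerable.
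So the first claim follows from \eqref{eq:finite}.
The ``if'' part of the second follows from Theorem \ref{thm:coherence} and \eqref{eq:entailment}.

Conversely, suppose that validity is decidable.
Then $T$ lacks the fcp.
Moreover $T$ is decidable, because a classical $\Sigma$-sentence is valid over $T$ iff it follows from $T$.
Given $\theta$, search for $h\geq1$ such that $(\fB_h\to\rho_\theta)\to\rho_\theta$ is valid, where $\fB_h$ refers to the symbols of $\rho_\theta$.
The search succeeds by Theorem \ref{thm:coherence}.
By \eqref{eq:negation}, every state critical for $\rho_\theta$ then supports $\fB_h$, and so has at most $h$ worlds.
By Lemma \ref{lem:critical}, $h$ is a bound for $\theta$.
\end{proof}

\begin{corollary}
Validity on finite states is decidable over the complex field.
It is not recursively enumerable over $(\mathbb{Q},<)$, the real field, Presburger arithmetic or the random graph.
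\end{corollary}
\begin{proof}
The last four theories are unstable.
The theory of $\mathbb{C}$ is decidable and lacks the fcp.
By quantifier elimination we can compute from $\theta(x;\bar y)$ a number $n$ such that each $\theta[p]$ is cofinite or has at most $n$ elements.
An obstruction must include a finite set, and each element of that set is excluded by one further set.
So $n+1$ is a bound.
\end{proof}

\section{Complexity of validity over infinite sets}\label{sec:equality}

Let $T_\infty$ be the theory of infinite sets in the empty signature.
The logic over $T_\infty$ speaks about finite tables with an unlimited supply of values.
It is decidable by Theorem \ref{thm:decidable}, and we now find its complexity.
We begin by showing that the degree of coherence is doubly exponential in the worst case.

\begin{lemma}\label{lem:upper}
A formula of length $n$ is $(3n)^{2^n}$-coherent over $T_\infty$.
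\end{lemma}
\begin{proof}
Let $\iexists x\psi(x,\bar y)$ be a subformula with $\psi$ $k$-coherent, and suppose that $s\nvDash\iexists x\psi(x,\bar e)$.
We consider only the at most $n$ labels of the formula.
For each $d$ choose $t_d\subseteq s$ with $|t_d|\leq k$ and $t_d\nvDash\psi(d,\bar e)$.

Pick $d_0$ outside $\bar e$ and outside the label values in $s$.
Let $F$ consist of $\bar e$ and the label values in $t_{d_0}$, so $|F|\leq nk+n$.
For $d\notin F$, transposing $d$ and $d_0$ shows that $t_{d_0}\nvDash\psi(d,\bar e)$.
Hence $t_{d_0}\cup\bigcup_{d\in F}t_d$ refutes $\iexists x\psi(x,\bar e)$, and it has at most $k(1+nk+n)\leq3nk^2$ worlds.

The other operators at most double $k$.
So $3nk$ is at most squared at each level of the formula, starting from $3n$.
\end{proof}

\begin{lemma}\label{lem:lower}
There are sentences $\rho_i$ with $O(i)$ symbols such that, for $i\geq1$, $\rho_i$ has a critical state over $T_\infty$ with at least $2^{2^{i-1}}$ worlds.
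\end{lemma}
\begin{proof}
Take labels $c,c^0,c^1,\dots$ and flags $f_0,f_1,\dots$.
Put $\rho_0:=\bot$ and
\[
\rho_{i+1}:=\iexists x\,\forall y\,\Big(\big((y\neq x\land f_i\land c\neq x)\vee(y=x\land\neg f_i\land c^i=x)\big)\to\rho_i\Big).
\]
Then $t\vDash\rho_{i+1}$ iff for some $d$ both $t[f_i\land c\neq d]$ and $t[\neg f_i\land c^i=d]$ support $\rho_i$.

We construct a critical state for $\rho_i$ on which $c$ is injective and whose size is $N_i$, where $N_0=1$ and $N_{i+1}=N_i(N_i+1)$.
This gives the stated bound.
For $\rho_0$ take a singleton.
Given such a state for $\rho_i$, use permutations of $D$ to make $N_i+1$ copies with disjoint sets of $c$-values.
Call one copy $u$, and index the others as $u_v$ for $v\in u$.
Make $f_i$ true exactly on $u$, and give $c^i$ the value $c_v$ throughout $u_v$.
Let $s$ be the union of the copies.

If $d=c_v$ for some $v\in u$, then $s[\neg f_i\land c^i=d]=u_v$.
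For every other $d$ we have $s[f_i\land c\neq d]=u$.
So $s\nvDash\rho_{i+1}$.
If a world is removed from $u_v$, then $d=c_v$ becomes a witness for $\rho_{i+1}$.
If a world is removed from $u$, then any $d$ outside $\{c_v:v\in u\}$ becomes a witness.
Thus $s$ is critical.
\end{proof}

\noindent
In particular, an $\iexists$-free equivalent of $\rho_i$ over $T_\infty$ exists, but has length at least $2^{2^{i-1}}$.

Let $\AEE$ be the class of problems decided by alternating machines in time $2^{2^{\mathrm{poly}(n)}}$ with polynomially many alternations.
By Berman's theorem \cite{Berman} and padding, Presburger arithmetic is complete for this class under polynomial-time reductions.
We use the following routine encoding, proved in Appendix \ref{app:machines}.

\begin{lemma}\label{lem:machines}
For each $L\in\AEE$ there are a polynomial $P$ and a polynomial-time map $z\mapsto\zeta_z$ into MSO sentences about two binary relations, with the following properties.
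If $z\in L$, then $\zeta_z$ has a model with at most $2^{2^{P(|z|)}}$ elements.
If $z\notin L$, then $\zeta_z$ has no finite model.
\end{lemma}

\begin{theorem}\label{thm:presburger}
Validity on finite states over $T_\infty$ is $\AEE$-complete under polynomial-time reductions.
\end{theorem}
\begin{proof}
\emph{Membership.}
Let $\phi$ have length $n$, and let $k=(3n)^{2^n}$.
By Lemma \ref{lem:upper}, it suffices to check models with at most $k$ worlds.
The formula $\phi^{[k]}$ has quantifier depth at most $n$, and contains only equality and at most $nk+n$ constants and free variables.
By the usual Ehrenfeucht--Fra\"iss\'e argument, we may therefore replace the infinite domain with one of size $nk+2n$.
Choose a model and an assignment universally, and run the algorithm from Corollary \ref{cor:finite}.
This takes time polynomial in $k$, with $O(n)$ alternations.

\emph{Hardness.}
Given $L$ and $z$, take $\zeta_z$ and $P$ from Lemma \ref{lem:machines}.
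Let $\rho:=\rho_{P(|z|)+2}$, and let $l\geq1$ bound the nesting of set quantifiers in $\zeta_z$.
Let $\bar c$ list the labels in $\rho$, $a$, $b$ and the $f_E$.
With $\fC,\fC'$ ranging over the sentences $\fC_j^\pm$, put
\begin{align*}
\chi&:=\bigwedge_{\fC,\fC'}\forall\bar x\,\Big(\neg(\fC\land\bar c=\bar x)\ \ivee\ \big(\neg(\fC'\land\bar c=\bar x)\to\fS_0\big)\Big),\\
\phi_z&:=\chi\land\tr_0(\zeta_z)\ \to\ \fS_0 .
\end{align*}
The sentence $\phi_z$ is computable in polynomial time.
By \eqref{eq:negation}, a state $t$ critical for $\fS_0$ supports $\chi$ iff the same values of $\bar c$ occur in all the parts $t[\fC]$.
We claim that $z\in L$ iff $\phi_z$ is not valid.

Suppose that $z\in L$.
By Lemmas \ref{lem:lower} and \ref{lem:code}, some state $s$ critical for $\rho$ codes a model of $\zeta_z$.
By Lemmas \ref{lem:switch} and \ref{lem:translation}, the $0$-switching over $s$ supports $\chi$ and $\tr_0(\zeta_z)$ but not $\fS_0$.

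Conversely, suppose that $\phi_z$ is not valid.
By finiteness and persistency, some state $t$ critical for $\fS_0$ supports $\chi\land\tr_0(\zeta_z)$.
The $2l$ parts $t[\fC]$ are disjoint and refute $\rho$.
By the minimality of $t$, they cover $t$ and each is critical for $\rho$.
So no value of $\bar c$ is repeated within a part, and by $\chi$ all parts have the same values.
Hence $t$ is the $0$-switching of a switching model over $s:=t[\fC_0^+]$.
By Lemma \ref{lem:translation}, $\A(s)$ is a finite model of $\zeta_z$, and so $z\in L$.

Since $\AEE$ is closed under complement, this proves hardness.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The switching construction of \cite{GC} carries over to first-order models whenever the finite cover property is present.
When it is absent, every formula with labels is determined on finite states by substates of bounded size.
So over a first-order theory one condition governs model checking, coherence, elimination of $\iexists$, \Los's theorem and compactness.
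Its effective version governs decidability.

Two questions remain.
Our hardness proof uses several labels, and we do not know where the line falls when only one label, or none, is allowed.
For a stable theory with the fcp, we obtain hardness at lengths determined by the sizes of obstructions.
It would be interesting to know whether these sizes are polynomially related to the sizes of the finite definable quotients in its models.

\begin{thebibliography}{99}
\bibitem{BH} M.~Benedikt and E.~Hrushovski. Embedded finite models beyond restricted quantifier collapse. arXiv:2304.09231, 2023.
\bibitem{Berman} L.~Berman. The complexity of logical theories. \emph{Theoretical Computer Science} 11, 1980.
\bibitem{Ciardelli} I.~Ciardelli. \emph{Inquisitive Logic: Consequence and Inference in the Realm of Questions}. Springer, 2022.
\bibitem{CG} I.~Ciardelli and G.~Grilletti. Coherence in inquisitive first-order logic. \emph{Annals of Pure and Applied Logic} 173, 2022.
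\bibitem{CK} I.~Ciardelli and Juha Kontinen. Inquisitive first-order logic is neither compact nor recursively axiomatizable. arXiv:2603.20845, 2026.
\bibitem{EL} J.~Ebbing and P.~Lohmann. Complexity of model checking for modal dependence logic. In \emph{SOFSEM}, 2012.
\bibitem{EK} F.~Engstr\"om and Juha Kontinen. Intuitionistic implication in elementary team logics. arXiv:2609.15216, 2026.
\bibitem{FZ} J.~Flum and M.~Ziegler. Pseudo-finite homogeneity and saturation. \emph{Journal of Symbolic Logic} 64, 1999.
\bibitem{GC} G.~Grilletti and I.~Ciardelli. Complexity of the model checking problem for inquisitive propositional and modal logic. arXiv:2403.14260, 2024.
\bibitem{Hastad} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{STOC}, 1986.
\bibitem{Keisler} H.~J.~Keisler. Ultraproducts which are not saturated. \emph{Journal of Symbolic Logic} 32, 1967.
\bibitem{Jarmo} Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. \emph{Studia Logica} 101, 2013.
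\bibitem{KC} Juha Kontinen and I.~Ciardelli. On the expressive power of inquisitive team logic and inquisitive first-order logic. In \emph{Advances in Modal Logic}, EPTCS 447, 2026. arXiv:2603.08646.
\bibitem{Libkin} L.~Libkin. \emph{Elements of Finite Model Theory}. Springer, 2004.
\bibitem{Shelah} S.~Shelah. \emph{Classification Theory and the Number of Non-Isomorphic Models}. Second edition, North-Holland, 1990.
\bibitem{Yang} F.~Yang. Expressing second-order sentences in intuitionistic dependence logic. \emph{Studia Logica} 101, 2013.
\end{thebibliography}

\appendix

\section{Encoding alternating machines}\label{app:machines}

We prove Lemma \ref{lem:machines}.
Take a one-tape alternating machine for $L$ in which each non-halting configuration has two successors.
Choose $p\geq|z|+1$, polynomial in $|z|$, such that every branch halts within $2^{2^p}$ steps and $p$ phases.
Odd phases are existential and even phases are universal.
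We record the phase in the control state, which gives polynomially many states.

Sets $Y_1,\dots,Y_p\subseteq\mathbb{N}$ determine a branch: at step $i$, in phase $j$, take the first successor iff $i\in Y_j$.
Once $Y_1,\dots,Y_{j-1}$ are fixed, choosing $Y_j$ amounts to choosing the moves of phase $j$.
So $z\in L$ iff $\exists Y_1\forall Y_2\cdots$ the resulting branch accepts.

Let $\mathrm{Grid}$ say that the two relations are total preorders, and that each class of the first meets each class of the second in exactly one element.
We call the classes rows and columns, and require more than $|z|$ columns.
In a finite grid, a set represents the numbers of the rows whose first cell it contains.

For a set $F$ of control states, let $\mathrm{Run}_F(\bar Y)$ existentially quantify one set for each tape symbol and each control state, and assert that:
\begin{itemize}
\item every row describes a configuration whose head lies within the grid;
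\item the first row is the initial configuration on $z$;
\item each later row is the successor selected by $\bar Y$, with halting configurations repeated;
\item the control state in the last row belongs to $F$.
\end{itemize}
These are first-order conditions of polynomial length.
Put
\[
\zeta_z:=\mathrm{Grid}\ \land\ \forall\bar Y\,\mathrm{Run}_{\mathrm{halt}}(\bar Y)\ \land\ \exists Y_1\forall Y_2\cdots\mathrm{Run}_{\mathrm{accept}}(\bar Y).
\]
In a finite model of the first two conjuncts every branch fits into the grid, so the third conjunct holds iff $z\in L$.
The square grid of side $2^{2^{p+1}}$ satisfies the first two conjuncts and has $2^{2^{p+2}}$ elements.
\qed

\section{A class with sparse hard lengths}\label{app:sparse}

Put $d_0=2$, $m_i=2^{2^{d_i}}$ and $d_{i+1}=2^{m_i}$.
Let $\K$ consist of the one-world models in the empty signature whose domains have the sizes $d_i$.
It has the fcp, as witnessed by $x\neq y$.
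We show that model checking over $\K$ is not $\PH$-hard at all lengths.

Fix a sentence $\phi$ of length $n$ and a polynomial $P$.
Let $i$ be large, and let $\M\in\K^+$ have at most $P(m_i)$ worlds.
\begin{itemize}
\item Suppose that $|D|\geq d_{i+1}$.
Then at least $n$ individuals are not values of the labels of $\phi$.
As in the proof of Theorem \ref{thm:presburger}, making $D$ infinite does not change support.
By Lemma \ref{lem:upper}, $\mathrm{MC}_{\phi,\M}$ is a conjunction of clauses whose width depends only on $\phi$.

\item Suppose that $|D|\leq d_i$.
Then support depends only on which of the at most $d_i^{\,n}$ tuples of label values occur in the state.
Each such condition is a disjunction of input bits, and any function of these conditions has a disjunctive normal form with at most $2^{d_i^{\,n}}\leq m_i$ terms.
\end{itemize}
In both cases $\mathrm{MC}_{\phi,\M}$ has a circuit of bounded depth and of size polynomial in $m_i$.
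By \cite{Hastad}, parity on $m_i$ bits is not a projection of it.

\end{document}
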